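\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\br}[1]{\langle #1 \rangle}
\DeclareMathOperator{\spt}{spt}
\numberwithin{equation}{section}

\begin{document}

\title{Entropic Optimal Transport:\\ Resonance and Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entropic optimal transport between marginals that themselves obey large deviations principles, and ask whether the optimal coupling inherits such a principle. For differentiable costs and under mild conditions, it does unless the two marginal rate functions have local minima at the same positive height. In that resonant case, the principle can fail. The rate function of the coupling is identified through a duality gap whose zero set matches the sublevel sets of the marginal rates. The method also applies to unregularized transport. As a consequence, we determine the leading behavior at infinity of Brenier's potential and of its entropic counterpart for marginals with tails of order $e^{-|x|^{p}}$ and $e^{-|y|^{q}}$, without convexity assumptions. A phase transition occurs at $1/p+1/q=1$.
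\end{abstract}

\section{Introduction}\label{se:intro}

An entropic penalty makes optimal transport tractable in large problems~\cite{Cuturi}, and the resulting couplings often stand in for the classical ones, for instance in the definition of ranks and quantiles~\cite{CGHH,CTV}. The relation between the two has been studied in detail where the marginals have most of their mass. This paper concerns the other points: how does a coupling, regularized or not, match outcomes that are rare under the marginals? Earlier work is reviewed in Section~\ref{se:literature}.

For a continuous cost $c$ and probability measures $\mu,\nu$ on Polish spaces $\X,\Y$, the entropic problem with parameter $\eps\geq0$ is
\begin{equation}\label{eq:EOT}
  \inf_{\pi\in\Pi(\mu,\nu)} \int c\,d\pi+\eps H(\pi|\mu\otimes\nu),
\end{equation}
the infimum running over all couplings and $H$ being the relative entropy. Bernton, Ghosal and Nutz~\cite{BGN} proved large deviations bounds for its solution as $\eps\to0$, with $\mu$ and $\nu$ held fixed. When the Kantorovich potentials are unique, their rate function is the duality gap $I(x,y)=c(x,y)+\psi(x)+\phi(y)$ of the unregularized problem. In that setting, a pair $(x,y)$ is unlikely only because it is badly matched. Neither $x$ nor $y$ is exponentially rare by itself.

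The Gaussian case shows that more can happen. If $\mu=\nu=N(0,1)$ and $c(x,y)=|x-y|^{2}/2$, the solution of~\eqref{eq:EOT} is Gaussian with correlation $\rho>0$ given by $\rho(\rho+\eps)=1$. To inspect its tails, divide both coordinates by $\sqrt n$. The result solves~\eqref{eq:EOT} with the vanishing parameter $\eps/n$, but for marginals $N(0,1/n)$ which concentrate at the same speed. Its rate function $(x^{2}-2\rho xy+y^{2})/(2-2\rho^{2})$ sends a rare point~$x$ to $\rho x$, although the optimal transport map is the identity for every~$n$.

This leads to the following question. Let $\mu_{n},\nu_{n}$ satisfy large deviations principles (LDPs) with speed~$n$ and good rate functions $V,W$, and let $\pi_{n}$ be their entropic coupling for a parameter $\eps_{n}\geq0$ with $n\eps_{n}\to\kappa$. \emph{Does $\pi_{n}$ satisfy an LDP, and is its rate determined by $V$ and~$W$?} For $\kappa=\infty$ the cost is not felt and the rate is $V(x)+W(y)$, so we focus on $\kappa<\infty$. The answer involves a gap function
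\begin{equation}\label{eq:gap}
  I(x,y)=c(x,y)+\kappa\,[V(x)\wedge W(y)]+\psi(x)+\phi(y)\;\geq\;0
\end{equation}
on $\{V<\infty\}\times\{W<\infty\}$, extended by $+\infty$ elsewhere. Instead of carrying a coupling, its zero set is required to match all sublevel sets: for every $t\geq0$, the part of $\{I=0\}$ inside $\{V\leq t\}\times\{W\leq t\}$ projects onto both factors.

We say that $V$ and $W$ are \emph{resonant} if they have local minimizers $x$ and~$y$ with $0<V(x)=W(y)<\infty$. Two further conditions enter the main result. Assumption~\ref{as:zero} normalizes $\psi$ on $\{V=0\}$; it is void if that set is a single point, and otherwise asks for uniqueness of Kantorovich potentials as in~\cite{BGN}. Assumption~\ref{as:reg} holds, for example, if $c$ is $C^{1}$ on Euclidean spaces and each of $V,W$ is convex, homogeneous, Morse or real-analytic.

\begin{theorem}\label{th:main}
Let $n\eps_{n}\to\kappa\in[0,\infty)$ and let Assumptions~\ref{as:zero} and~\ref{as:reg} hold. If $V,W$ are not resonant, there is a unique normalized gap function $I_{\kappa}$, and the following hold.
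\begin{itemize}
\item[(a)] If $\kappa>0$, then $\pi_{n}$ satisfies the LDP with good rate function
\[
  J(x,y)=V(x)\vee W(y)+I_{\kappa}(x,y)/\kappa .
\]
\item[(b)] If $\kappa=0$ and $\Gamma:=\{I_{0}=0\}$, then for any closed set $C$,
\[
  \limsup_{n\to\infty}\tfrac1n\log\pi_{n}(C)\leq-\inf_{(x,y)\in C\cap\Gamma}V(x)\vee W(y).
\]
The matching lower bound for open sets holds if $\Gamma$ is a graph.
\end{itemize}
Conversely, if $V,W$ are resonant, then for every $\kappa\in[0,\infty)$ there are a bounded cost and marginals with rate functions $V,W$, satisfying the same assumptions, for which $\pi_{n}$ obeys no LDP with speed~$n$.
\end{theorem}

For fixed marginals with compact support, $V$ and $W$ take only the values $0$ and~$\infty$, and~(a) with $\kappa=1$ is the principle of~\cite{BGN}. (Their bounds for noncompact supports are not contained in the theorem, as $V$ is then not good.) Part~(b) includes classical optimal transport, $\eps_{n}\equiv0$. The potentials for different~$\kappa$ are related by the explicit bound $0\leq\psi_{0}-\psi_{\kappa}\leq\kappa V$.

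Our main application returns to fixed marginals on $\R^{d}$ and fixed $\eps\geq0$, with $c(x,y)=|x-y|^{2}/2$. Let $\Psi_{0}$ be Brenier's convex potential and, for $\eps>0$, let $\Psi_{\eps}$ be the convex function whose gradient is the conditional mean of $y$ given~$x$ under the entropic coupling. We say that $\mu$ has \emph{tail $(p,V)$} if $V$ is continuous, positive outside the origin and positively homogeneous of degree $p>0$, and the images of $\mu$ under $x\mapsto n^{-1/p}x$ satisfy the LDP with rate~$V$. A density $\exp(-V(x)+o(|x|^{p}))$ is sufficient. We write $^{*}$ for the Legendre transform.

\begin{theorem}\label{th:tails}
Let $\mu,\nu$ have tails $(p,V)$ and $(q,W)$, and let $|x|\to\infty$.
\begin{itemize}
\item[(a)] If $\eps=0$ or $1/p+1/q>1$, then $\Psi_{\eps}(x)=\psi_{0}(x)+o(|x|^{1+p/q})$, where $\psi_{0}$ is the largest convex function $\psi:\R^{d}\to\R$ with
\begin{equation}\label{eq:HJ}
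  \psi(0)=0\qquad\text{and}\qquad W(\nabla\psi)\leq V\quad\text{a.e.}
\end{equation}
\item[(b)] If $\eps>0$ and $1/p+1/q=1$, then $\Psi_{\eps}(x)=\psi_{\eps}(x)+o(|x|^{p})$, where $(\psi_{\eps},\phi_{\eps})$ is the unique real-valued solution of
\begin{equation}\label{eq:Legendre}
  \psi=(\phi+\eps W)^{*},\qquad \phi=(\psi+\eps V)^{*},\qquad \psi(0)=0 .
\end{equation}
Moreover, $0<\psi_{0}-\psi_{\eps}\leq\eps V$ outside the origin.
\item[(c)] If $\eps>0$ and $1/p+1/q<1$, then $\Psi_{\eps}(x)=(\eps W)^{*}(x)+o(|x|^{q/(q-1)})$.
\end{itemize}
In each case the leading term is homogeneous, of the degree in the error term.
\end{theorem}

By convexity, the transport maps $\nabla\Psi_{\eps}$ have the corresponding asymptotics along every ray where the leading term is differentiable. Thus, when $1/p+1/q>1$, no amount of regularization changes the destination of an outlier to leading order. When $1/p+1/q<1$, any amount makes that destination independent of~$\mu$. Gaussian marginals lie on the critical line.

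The proofs start from the cyclical invariance of~\cite{BGN}, which survives in any subsequential rate function and produces a gap function~\eqref{eq:gap}. The difficulty is uniqueness: the strict convexity of~\eqref{eq:EOT} is lost on the exponential scale. We compare two gap functions by following their zero sets alternately, a procedure that never increases $V$ or~$W$. The key observation is that for $\kappa>0$ it can be made to descend strictly, except at critical points. This is false for $\kappa=0$, and we obtain the unregularized case by comparison with the regularized one.

Section~\ref{se:potentials} introduces the potentials and Section~\ref{se:cluster} links them to subsequential LDPs. The affirmative part of Theorem~\ref{th:main} is Corollary~\ref{co:LDP} in Section~\ref{se:rate}, where we also discuss costs that are merely continuous. Section~\ref{se:resonance} proves the converse and shows how subexponential factors can resolve a resonance. Theorem~\ref{th:tails} is derived in Section~\ref{se:tails}.

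\subsection{Related Literature}\label{se:literature}

The closest work is~\cite{BGN}, from which we take cyclical invariance, the idea of integrating it over small balls, and the use of a smallness condition on cross-differences of the cost. Nutz and Wiesel~\cite{NW} connected that LDP with the convergence of Schr\"odinger potentials and allowed the cost to vary with~$\eps$. Extensions to path space and to other reference dynamics are due to Kato~\cite{Kato} and Nilsson and Nyquist~\cite{NN}, while Gw\'o\'zd\'z~\cite{Gwozdz} showed that the upper bound need not extend from compact to closed sets. As far as we know, the marginals are fixed in all of these results. Stability under varying marginals was proved in~\cite{GNB} in the weak topology, which does not register exponentially small masses.

For heavy tails, limits of rescaled cyclically monotone couplings have been studied by de Valk and Segers and by Reber, Sabourin, Segers and de Valk; see~\cite{RSSV}. There the marginals are regularly varying and the limit is a transport between infinite measures. Describing light multivariate tails by a homogeneous rate function is common in extreme value theory~\cite{deValk,NoldeWadsworth}. For light tails, the results on transport maps known to us are Lipschitz or growth bounds, such as~\cite{Caffarelli,ChewiPooladian,ColomboFathi,Fathi}, and explicit solutions in special cases such as the Gaussian one~\cite{JMPC}. Theorem~\ref{th:tails} gives the leading term, including its dependence on the direction.

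Rate functions can be viewed as measures in the max-plus algebra~\cite{Puhalskii}, and the system~\eqref{eq:system} below is the max-plus form of Schr\"odinger's system. On finite spaces it amounts to scaling a matrix to given row and column maxima, a problem studied in~\cite{RSS}. For quadratic data, \eqref{eq:Legendre} is the Riccati equation behind the Gaussian formulas, and iterations of a similar form appear in Molchanov's continued fractions of convex functions~\cite{Molchanov}.

\section{Potentials}\label{se:potentials}

Let $\X,\Y$ be Polish spaces with fixed metrics, both denoted~$d$, and let $c:\X\times\Y\to\R$ be continuous. Following \cite[Definition~2.1]{BGN}, a coupling $\pi\in\Pi(\mu,\nu)$ is \emph{$(c,\eps)$-cyclically invariant}, for $\eps>0$, if it has a density $Z>0$ with respect to $\mu\otimes\nu$ such that
\begin{equation}\label{eq:inv}
  \prod_{i=1}^{k}Z(x_{i},y_{i})=e^{-\Delta/\eps}\prod_{i=1}^{k}Z(x_{i},y_{i+1}),\qquad
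  \Delta:=\sum_{i=1}^{k}\big[c(x_{i},y_{i})-c(x_{i},y_{i+1})\big],
\end{equation}
for all finite families $(x_{i},y_{i})_{i=1}^{k}$, with $y_{k+1}=y_{1}$. Equivalently, $\eps\log Z+c$ is the sum of a function of~$x$ and a function of~$y$. For $\eps=0$, we use the same term to mean that $\spt\pi$ is $c$-cyclically monotone; i.e., $\Delta\leq0$ for points in $\spt\pi$. If $c$ is bounded below and~\eqref{eq:EOT} is finite, these couplings are precisely the minimizers; see \cite[Proposition~2.2]{BGN} and \cite[Theorem~5.10]{Villani}. In particular they exist for compactly supported marginals.

Throughout, an LDP has speed $n$ and comprises the lower bound for open sets and the upper bound for closed sets. A rate function is good if its sublevel sets are compact. We fix sequences $\mu_{n},\nu_{n}$ satisfying LDPs with good rate functions $V,W$ and set
\[
  \X_{0}=\{V<\infty\},\qquad \Y_{0}=\{W<\infty\}.
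\]

\begin{definition}\label{de:pot}
Let $\kappa\in[0,\infty)$, $\psi:\X_{0}\to\R$, $\phi:\Y_{0}\to\R$, and define $I$ by the formula in~\eqref{eq:gap}. Call $y$ a \emph{partner of~$x$} if $I(x,y)=0$ and $W(y)\leq V(x)$, and call $x$ a \emph{partner of~$y$} if $I(x,y)=0$ and $V(x)\leq W(y)$. We say that $(\psi,\phi)$ are \emph{$\kappa$-potentials} with \emph{gap function} $I$ if $I\geq0$ and every point of $\X_{0}$ and of $\Y_{0}$ has a partner.
\end{definition}

The last requirement is the matching of sublevel sets described in the Introduction. Note that being a partner is not a symmetric relation.

\begin{lemma}\label{le:basic}
(a) Any $\kappa$-potentials satisfy, on $\X_{0}$ and $\Y_{0}$,
\begin{equation}\label{eq:system}
\begin{split}
  \psi(x)&=\sup_{y\in\Y_{0}}\,[-c(x,y)-\phi(y)-\kappa W(y)],\\
  \phi(y)&=\sup_{x\in\X_{0}}\,[-c(x,y)-\psi(x)-\kappa V(x)],
\end{split}
\end{equation}
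and partners attain the suprema. For each $t\geq0$, the restrictions of $\psi$ to $\{V\leq t\}$ and of $\phi$ to $\{W\leq t\}$ are continuous, and the set of zeros of $I$ in $\{V\leq t\}\times\{W\leq t\}$ is compact.

(b) If $\kappa>0$, any real-valued solution of~\eqref{eq:system} is a pair of $\kappa$-potentials.
\end{lemma}

\begin{proof}
(a) From $I\geq0$ we get $\psi(x)\geq-c(x,y)-\phi(y)-\kappa W(y)$, with equality if $y$ is a partner of~$x$. Hence, for $x,x'\in\{V\leq t\}$,
\[
  |\psi(x)-\psi(x')|\leq\max_{W(y)\leq t}|c(x,y)-c(x',y)|,
\]
and continuity follows by compactness. The same applies to~$\phi$. Therefore $I$ is lower semicontinuous on the compact set $\{V\leq t\}\times\{W\leq t\}$, which gives the last claim.

(b) The two equations together show $I\geq0$. Fix $x\in\X_{0}$. By the first one, $h(y):=c(x,y)+\psi(x)+\phi(y)+\kappa W(y)$ has infimum zero on~$\Y_{0}$. By the second, $h$ is lower semicontinuous and $h\geq\kappa(W-V(x))$. As $W$ is good, the infimum is attained, and any minimizer is a partner of~$x$. Partners for $y\in\Y_{0}$ are found in the same way.
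\end{proof}

\section{Cluster Points as $n\to\infty$}\label{se:cluster}

Let $\pi_{n}\in\Pi(\mu_{n},\nu_{n})$ be $(c,\eps_{n})$-cyclically invariant, where $\eps_{n}\geq0$ and $n\eps_{n}\to\kappa\in[0,\infty]$. We call a good rate function $J$ a \emph{cluster point} if $\pi_{n}$ satisfies the LDP with rate~$J$ along a subsequence.

\begin{lemma}\label{le:compact}
Every subsequence of $(\pi_{n})$ has a cluster point, and any cluster point $J$ satisfies
\begin{equation}\label{eq:marginals}
  \min_{y}J(x,y)=V(x),\qquad \min_{x}J(x,y)=W(y).
\end{equation}
If there is only one cluster point, the whole sequence satisfies the LDP.
\end{lemma}

\begin{proof}
A sequence satisfying an LDP with good rate function on a Polish space is exponentially tight \cite[Exercise~4.1.10]{DZ}. This property passes from the marginals to~$\pi_{n}$, and an exponentially tight sequence has a subsequence satisfying an LDP with good rate function \cite[Lemma~4.1.23]{DZ}. The contraction principle and uniqueness of rate functions yield~\eqref{eq:marginals}. For the last claim, given a closed or open set, start from a subsequence realizing the relevant upper or lower limit.
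\end{proof}

\begin{proposition}\label{pr:cluster}
Let $J$ be a cluster point.
\begin{itemize}
\item[(a)] If $0<\kappa<\infty$, there are $\kappa$-potentials with $J=V\vee W+I/\kappa$.
\item[(b)] If $\kappa=0$, there are $0$-potentials with $\{J<\infty\}\subset\{I=0\}$.
\item[(c)] If $\kappa=\infty$, then $J(x,y)=V(x)+W(y)$.
\end{itemize}
In (a) and (b), $J(x,y)=V(x)<\infty$ implies that $y$ is a partner of~$x$, and $J(x,y)=W(y)<\infty$ implies that $x$ is a partner of~$y$.
\end{proposition}

\begin{proof}
Fix $(x_{i},y_{i})_{i=1}^{k}$, let $\Delta$ be as in~\eqref{eq:inv} and let $\eta>0$. Write $B_{r}(x,y)$ for the product of the open $r$-balls around $x$ and~$y$. Integrating~\eqref{eq:inv} as in \cite[Lemma~3.1]{BGN} gives, for small~$r$ and $\eps_{n}>0$,
\begin{equation}\label{eq:balls}
  \prod_{i}\pi_{n}(B_{r}(x_{i},y_{i}))\leq e^{-(\Delta-\eta)/\eps_{n}}\prod_{i}\pi_{n}(B_{r}(x_{i},y_{i+1})).
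\end{equation}

Let $\kappa>0$ and $k=2$. We apply the large deviations lower bound on the left and the upper bound on the right, and then let $r,\eta\to0$. This yields ``$\geq$'' in
\[
  J(x_{1},y_{1})+J(x_{2},y_{2})=J(x_{1},y_{2})+J(x_{2},y_{1})+\Delta/\kappa,
\]
where $\Delta/\infty=0$, and exchanging $y_{1},y_{2}$ yields ``$\leq$.'' Given $(x_{1},y_{1})\in\X_{0}\times\Y_{0}$, the right-hand side is finite for suitable $x_{2},y_{2}$ by~\eqref{eq:marginals}. Thus $J$ is finite exactly on $\X_{0}\times\Y_{0}$, and there $J-c/\kappa$ is the sum of a function of~$x$ and a function of~$y$. For $\kappa=\infty$, this and~\eqref{eq:marginals} imply~(c), as $\min J=0$. For $\kappa<\infty$, we can write $\kappa(J-V-W)=c+\psi+\phi$, and then $I=\kappa(J-V\vee W)$, which is nonnegative by~\eqref{eq:marginals}.

Let $\kappa=0$. If $\Delta>\eta>0$, the left-hand side of~\eqref{eq:balls} is at most $e^{-(\Delta-\eta)/\eps_{n}}$ when $\eps_{n}>0$ and vanishes when $\eps_{n}=0$. It therefore decays faster than any exponential in~$n$, so that $J(x_{i},y_{i})=\infty$ for some~$i$. In other words, $\{J<\infty\}$ is $c$-cyclically monotone. Its projections are $\X_{0}$ and $\Y_{0}$. By the theorem of Rockafellar and R\"uschendorf~\cite{Ruschendorf}, there are real functions $\psi,\phi$ on these projections such that $c+\psi+\phi\geq0$, with equality on $\{J<\infty\}$.

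In both cases the last assertion follows from $J\geq V\vee W$. Together with~\eqref{eq:marginals}, it provides the partners required in Definition~\ref{de:pot}.
\end{proof}

On the sets $\{V=0\}$ and $\{W=0\}$, the rate functions do not tell how mass is distributed, and additional information is needed. The second alternative below corresponds to \cite[Assumption~4.4]{BGN}; sufficient conditions can be found in \cite[Appendix~B]{BGN}.

\begin{assumption}\label{as:zero}
One of the following holds.
\begin{itemize}
\item[(i)] $\{V=0\}$ is a single point. We then set $\psi_{*}=0$ at that point.
\item[(ii)] $\mu_{n}\to\mu$ and $\nu_{n}\to\nu$ weakly, $\spt\mu=\{V=0\}$, and the Kantorovich potential is unique: there is $\psi_{*}:\spt\mu\to\R$ such that $\psi-\psi_{*}$ is constant whenever continuous functions $\psi,\phi$ satisfy $c+\psi+\phi\geq0$ on $\spt\mu\times\spt\nu$ with equality on the support of some $\pi\in\Pi(\mu,\nu)$.
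\end{itemize}
Potentials with $\psi=\psi_{*}$ on $\{V=0\}$, and their gap functions, are called \emph{normalized}.
\end{assumption}

\begin{lemma}\label{le:normalize}
Under Assumption~\ref{as:zero}, the potentials in Proposition~\ref{pr:cluster} can be taken normalized. Moreover, normalized $\kappa$-potentials exist for every $\kappa\in[0,\infty)$.
\end{lemma}

\begin{proof}
As a constant can be moved between $\psi$ and $\phi$, we need only show that $\psi-\psi_{*}$ is constant on $\{V=0\}$. This is trivial under~(i). Under~(ii), pass to a further subsequence such that $\pi_{n}\to\pi\in\Pi(\mu,\nu)$ weakly. The $\pi_{n}$-mass of a ball around a point of $\spt\pi$ has a positive lower limit, so $J=0$ on $\spt\pi$. Consequently $V,W,I$ vanish there, and $\spt\nu\subset\{W=0\}$. Thus $c+\psi+\phi=I\geq0$ on $\spt\mu\times\spt\nu$ with equality on $\spt\pi$, and (ii) applies in view of Lemma~\ref{le:basic}.

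For existence, condition $\mu_{n}$ and $\nu_{n}$ on compact sets of mass at least $1-e^{-n^{2}}$. This affects neither the LDPs nor the weak limits. The new marginals have $(c,\kappa/n)$-cyclically invariant couplings, and we apply the above to one of their cluster points.
\end{proof}

\section{Rate Function}\label{se:rate}

It remains to see when normalized potentials are unique. A point $x\in\X_{0}$ is called \emph{critical} for $V$ if
\[
  V(x')\geq V(x)-o(d(x,x'))\quad\text{as}\quad x'\to x;
\]
that is, if the metric slope~\cite{AGS} of $V$ vanishes at~$x$. In that case $V(x)$ is a \emph{critical value}.

\begin{assumption}\label{as:reg}
(a) For every $(x,y)\in\X\times\Y$, as $(x',y')\to(x,y)$,
\[
  c(x,y)+c(x',y')-c(x,y')-c(x',y)=o\big(d(x,x')\wedge d(y,y')\big).
\]
(b) $V$ and $W$ have at most countably many critical values.
\end{assumption}

By the mean value theorem, (a) holds for any $C^{1}$ cost on a product of separable Banach spaces. On such spaces, a convex or positively homogeneous rate function has no critical value other than zero. On $\R^{d}$, (b) also holds for Morse functions, real-analytic functions~\cite{Soucek} and semialgebraic functions~\cite{BDLS}.

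\subsection{Comparison of Potentials}

The first lemma is the only place where we use the regularity of the cost.

\begin{lemma}\label{le:descent}
Let Assumption~\ref{as:reg}\,(a) hold and consider $\kappa$-potentials with $\kappa>0$. If $x\in\X_{0}$ is not critical for~$V$, it has a partner $y$ with $W(y)<V(x)$. The analogue holds for points of~$\Y_{0}$.
\end{lemma}

\begin{proof}
There are $\delta>0$ and $x_{j}\to x$ with $x_{j}\neq x$ and $V(x_{j})\leq V(x)-\delta d(x,x_{j})$. Let $y_{j}$ be a partner of~$x_{j}$. By Lemma~\ref{le:basic}, we may assume that $y_{j}\to y$, where $y$ is a partner of~$x$. Suppose that $W(y)=V(x)$. Then
\[
  W(y_{j})\leq V(x_{j})<V(x)=W(y),
\]
which determines $V\wedge W$ at all four pairs in
\begin{align*}
  0&\leq I(x_{j},y)+I(x,y_{j})-I(x,y)-I(x_{j},y_{j})\\
   &= c(x_{j},y)+c(x,y_{j})-c(x,y)-c(x_{j},y_{j})+\kappa\,[V(x_{j})-V(x)]\\
   &\leq o(d(x,x_{j}))-\kappa\delta\, d(x,x_{j}).
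\end{align*}
This is impossible for large~$j$.
\end{proof}

Next, let $(\psi,\phi)$ be $\kappa$-potentials and $(\psi',\phi')$ be $\kappa'$-potentials, where $\kappa\geq\kappa'\geq0$. Denote their gap functions by $I,I'$ and set $\alpha=\psi-\psi'$ and $\beta=\phi-\phi'$, so that
\begin{equation}\label{eq:difference}
  I-I'=(\kappa-\kappa')(V\wedge W)+\alpha+\beta .
\end{equation}
Starting from $x\in\X_{0}$, let $y$ be any $I$-partner of $x$ and $x'$ any $I'$-partner of~$y$. Evaluating~\eqref{eq:difference} at $(x',y)$ and $(x,y)$ and subtracting, we obtain
\begin{equation}\label{eq:step}
\begin{gathered}
  V(x')\leq W(y)\leq V(x),\\
  \alpha(x')-\alpha(x)=I(x',y)+I'(x,y)+(\kappa-\kappa')[W(y)-V(x')]\geq0 .
\end{gathered}
\end{equation}
To exploit this, consider the running maximum
\[
  m(t)=\max\{\alpha(x):\,V(x)\leq t\},\qquad t\geq0.
\]
It is nondecreasing, and it is right-continuous by Lemma~\ref{le:basic} and the goodness of~$V$. Call $t>0$ a \emph{record} if $m(s)<m(t)$ for all $s<t$. By right-continuity, every value of $m$ other than $m(0)$ is attained at a record.

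\begin{lemma}\label{le:record}
Let Assumption~\ref{as:reg}\,(a) hold and let $t$ be a record. Define $A=\{V\leq t,\ \alpha=m(t)\}$ and let $B$ be the set of all $I$-partners of points in~$A$.
\begin{itemize}
\item[(a)] We have $V=t$ on $A$ and $W=t$ on $B$. All $I'$-partners of points in $B$ belong to~$A$.
\item[(b)] If $\kappa>0$, then $t$ is a critical value of~$V$. If $\kappa'>0$, it is also a critical value of~$W$.
\item[(c)] If $m(t-)<m(t)$, then $A$ and $B$ consist of local minimizers of $V$ and~$W$, respectively.
\end{itemize}
\end{lemma}

\begin{proof}
Both sets are nonempty, and $V=t$ on $A$ because $t$ is a record. If we start~\eqref{eq:step} from $x\in A$, then $x'\in A$ and hence $t=V(x')\leq W(y)\leq t$. This is~(a), and (b) follows by Lemma~\ref{le:descent}.

Let $m(t-)<m(t)$. As $\alpha\leq m(t-)$ on $\{V<t\}$ and $\alpha$ is continuous on $\{V\leq t\}$, no point of $A$ lies in the closure of $\{V<t\}$. This is the claim for~$A$. Suppose that $y\in B$ is the limit of points $y_{j}$ with $W(y_{j})<t$, and let $x_{j}$ be an $I'$-partner of~$y_{j}$. By Lemma~\ref{le:basic}, a subsequence converges to some $x'$ with $I'(x',y)=0$ and $V(x')\leq t=W(y)$. Then $x'\in A$ by~(a), whereas $V(x_{j})<t$. This contradicts the claim for~$A$.
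\end{proof}

\begin{proposition}\label{pr:comparison}
Let Assumption~\ref{as:reg} hold and suppose that $V,W$ are not resonant. If $\kappa\geq\kappa'\geq0$, $\kappa>0$ and $\psi=\psi'$ on $\{V=0\}$, then
\[
  0\leq\psi'-\psi\leq(\kappa-\kappa')V\quad\text{on }\X_{0},\qquad
  0\leq\phi'-\phi\leq(\kappa-\kappa')W\quad\text{on }\Y_{0}.
\]
\end{proposition}

\begin{proof}
A jump of $m$ can only occur at a record, and by Lemma~\ref{le:record}\,(a),(c) it would entail a resonance. Hence $m$ is continuous. By Lemma~\ref{le:record}\,(b) there are at most countably many records, so the range of $m$ is countable. It follows that $m\equiv m(0)=0$; that is, $\alpha\leq0$.

If $W(y)=0$, all partners of $y$ lie in $\{V=0\}$, and Lemma~\ref{le:basic} gives
\[
  \phi(y)=\max_{V(x)=0}[-c(x,y)-\psi(x)]=\phi'(y).
\]
We may thus exchange the roles of $\X$ and $\Y$ to obtain $\beta\leq0$. Finally, let $y$ be an $I'$-partner of $x\in\X_{0}$. Then~\eqref{eq:difference} yields
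\[
  0\leq I(x,y)=(\kappa-\kappa')W(y)+\alpha(x)+\beta(y)\leq(\kappa-\kappa')V(x)+\alpha(x),
\]
which is the upper bound for $\psi'-\psi$. The one for $\phi'-\phi$ is symmetric.
\end{proof}

\subsection{Large Deviations Principle}

We can now prove the affirmative part of Theorem~\ref{th:main}.

\begin{corollary}\label{co:LDP}
Let Assumptions~\ref{as:zero} and~\ref{as:reg} hold and suppose that $V,W$ are not resonant. For each $\kappa\in[0,\infty)$ there is exactly one pair $(\psi_{\kappa},\phi_{\kappa})$ of normalized $\kappa$-potentials. We have $0\leq\psi_{0}-\psi_{\kappa}\leq\kappa V$, and Theorem~\ref{th:main}\,(a),(b) hold with the associated gap function~$I_{\kappa}$.
\end{corollary}

\begin{proof}
Existence was shown in Lemma~\ref{le:normalize}. For $\kappa>0$, uniqueness is the case $\kappa'=\kappa$ of Proposition~\ref{pr:comparison}. The case $\kappa'=0$ gives the stated bound and shows that any normalized $0$-potentials are the pointwise limit of $(\psi_{\kappa},\phi_{\kappa})$ as $\kappa\downarrow0$. Hence they are unique as well.

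If $n\eps_{n}\to\kappa>0$, Proposition~\ref{pr:cluster} and Lemma~\ref{le:normalize} now show that $V\vee W+I_{\kappa}/\kappa$ is the only cluster point, and Lemma~\ref{le:compact} yields~(a). If $\kappa=0$, every cluster point satisfies $J\geq V\vee W$ and $J=\infty$ outside~$\Gamma$. Applying this along a subsequence that realizes the upper limit gives the bound in~(b). If $\Gamma$ is the graph of a map $T$ on $\X_{0}$, then~\eqref{eq:marginals} forces $J(x,T(x))=V(x)\geq W(T(x))$, so that there is again only one cluster point. Graphs over $\Y_{0}$ are analogous.
\end{proof}

\begin{remark}\label{rk:oneSided}
For $\kappa=\kappa'>0$, records are critical values of both $V$ and~$W$. Theorem~\ref{th:main}\,(a) therefore only requires that the set of \emph{common} critical values be countable. In particular, if $V$ has no positive critical value, then $W$ can be an arbitrary good rate function.
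\end{remark}

\subsection{Nondifferentiable Costs}

Assumption~\ref{as:reg}\,(a) cannot be omitted, even when there are no positive critical values.

\begin{example}[Distance Cost]\label{ex:distance}
Let $\X=\Y=[0,1]$ and $c(x,y)=|x-y|$. Let $\pi_{n}$ have Lebesgue density proportional to $e^{-n(|x-y|+x)}$ for odd~$n$ and to $e^{-n(|x-y|+y)}$ for even~$n$. Each $\pi_{n}$ is a $(c,1/n)$-cyclically invariant coupling of its marginals. The two cluster points $|x-y|+x$ and $|x-y|+y$ are distinct, so $\pi_{n}$ satisfies no LDP. However, both satisfy~\eqref{eq:marginals} with $V(x)=x$ and $W(y)=y$, so the marginals do.
\end{example}

For general continuous costs, such a failure is nevertheless exceptional, in the sense that it disappears when one rate function is multiplied by a generic constant.

\begin{proposition}\label{pr:generic}
Let $\{V=0\}$ be a single point and fix $\kappa\in[0,\infty)$. For all but countably many $\theta>0$, the pair $(V,\theta W)$ has at most one pair of normalized $\kappa$-potentials. For those~$\theta$, the conclusions of Theorem~\ref{th:main}\,(a),(b) hold for all marginals with rate functions $V$ and $\theta W$.
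\end{proposition}

\begin{proof}
Let $\theta>\theta'$ and consider normalized $\kappa$-potentials $(\psi,\phi)$ for $(V,\theta W)$ and $(\psi',\phi')$ for $(V,\theta'W)$. The computation leading to~\eqref{eq:step} now gives
\[
  V(x')\leq\theta'W(y)\leq\tfrac{\theta'}{\theta}V(x),\qquad
  \alpha(x')-\alpha(x)\geq\kappa(\theta-\theta')W(y)\geq0 .
\]
Iterating produces a sequence that converges to the zero of~$V$ and along which $\alpha$ does not decrease. By Lemma~\ref{le:basic}, $\psi\leq\psi'$. For fixed~$x$, the intervals spanned by the possible values of $\psi(x)$ for different~$\theta$ thus have disjoint interiors, and only countably many are nondegenerate. Letting $x$ run through countable dense subsets of the sets $\{V\leq k\}$, $k\in\mathbb{N}$, we obtain the uniqueness of~$\psi$, and then of $\phi$ by~\eqref{eq:system}. The last claim follows as in Corollary~\ref{co:LDP}.
\end{proof}

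\section{Resonance}\label{se:resonance}

If $V$ and $W$ have wells at the same height, the rate functions do not reveal which well is heavier. The coupling can depend on exactly that information.

\begin{example}[Two Wells]\label{ex:wells}
Let $\X=\Y=\{0,1\}$, $c(x,y)=|x-y|^{2}/2$ and $\eps_{n}=1/n$. For $t\in(0,1)$ and $a,b\in(0,1]$, let $\mu_{n}\{1\}=ae^{-nt}$ and $\nu_{n}\{1\}=be^{-nt}$. Any cluster point has $J(0,0)=0$ and $J(1,0)+J(0,1)=J(1,1)+1$. If $J(1,1)>t$, then~\eqref{eq:marginals} would give $2t>t+1$; hence $J(1,1)=t$. Since $\pi_{n}\{(1,0)\}-\pi_{n}\{(0,1)\}=(a-b)e^{-nt}$, the pair $(J(1,0),J(0,1))$ equals $(t,1)$ if $a>b$ and $(1,t)$ if $a<b$.
\end{example}

The same mechanism is available at any resonance.

\begin{proposition}\label{pr:failure}
Let $\kappa\in[0,\infty)$ and $V(x_{1})=W(y_{1})=t\in(0,\infty)$. Suppose that $V\geq t$ and $W\geq t$ on the closures of open sets $U\ni x_{1}$ and $U'\ni y_{1}$, respectively, and that
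\begin{equation}\label{eq:strong}
  c(x_{1},y)+c(x,y_{1})-c(x_{1},y_{1})-c(x,y)>\kappa t
\end{equation}
for all $x\in\{V\leq t\}\setminus U$ and $y\in\{W\leq t\}\setminus U'$. Then $\mu_{n},\nu_{n}$ can be changed by exponentially small amounts in total variation, keeping the rate functions $V,W$, such that $(c,\kappa/n)$-cyclically invariant couplings exist and satisfy no LDP.
\end{proposition}

\begin{proof}
As in Lemma~\ref{le:normalize}, we may assume that $\mu_{n},\nu_{n}$ have compact supports. Let
\[
  w_{n}=\max\{e^{-nt},\,4\mu_{n}(U),\,4\nu_{n}(U')\};
\]
then $\frac1n\log w_{n}\to-t$. Replace $\mu_{n}$ by $(\mu_{n}+w_{n}\delta_{x_{1}})/(1+w_{n})$ for odd~$n$, and $\nu_{n}$ by $(\nu_{n}+w_{n}\delta_{y_{1}})/(1+w_{n})$ for even~$n$. The rate functions are unchanged. Suppose that the associated couplings $\pi_{n}$ satisfy an LDP with rate~$J$, which is good by exponential tightness, and let $I$ be as in Proposition~\ref{pr:cluster}.

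For large odd $n$, the closed set $\{x_{1}\}\times(\Y\setminus U')$ has $\pi_{n}$-mass at least $w_{n}/2-w_{n}/4$. Thus $J(x_{1},y)\leq t$ for some $y\notin U'$, and this $y$ is a partner of~$x_{1}$. The even indices likewise provide a partner $x\notin U$ of~$y_{1}$. Writing $D$ for the left-hand side of~\eqref{eq:strong}, we arrive at the contradiction
\begin{align*}
  0&\leq I(x_{1},y_{1})+I(x,y)-I(x_{1},y)-I(x,y_{1})\\
   &=-D+\kappa\,[t+V(x)\wedge W(y)-W(y)-V(x)]\leq-D+\kappa t<0. \qedhere
\end{align*}
\end{proof}

If $V,W$ are resonant, sets $U,U'$ as above exist. Choose Lipschitz functions $\chi,\chi'$ with values in $[0,1]$ that equal one at $x_{1},y_{1}$ and vanish outside $U,U'$. The bounded cost $c(x,y)=-(\kappa t+1)\chi(x)\chi'(y)$ then satisfies~\eqref{eq:strong} and Assumption~\ref{as:reg}\,(a). It vanishes on $\{V=0\}\times\Y$, so that Kantorovich potentials are constant and Assumption~\ref{as:zero} is retained. This completes the proof of Theorem~\ref{th:main}.

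On the other hand, the LDP is restored once the weights of the wells are known and unequal. We write $A^{r}$ for the open $r$-neighborhood of a set~$A$.

\begin{proposition}\label{pr:weights}
Let Assumptions~\ref{as:zero} and~\ref{as:reg} hold and $n\eps_{n}\to\kappa\in(0,\infty)$. Suppose that $V$ and $W$ have finitely many local minimizers at each height $t\in(0,\infty)$. Suppose also that, for any nonempty sets $A$ and $B$ of local minimizers of $V$ and $W$ at a common such height, $\mu_{n}(A^{r})/\nu_{n}(B^{r})$ has a limit in $[0,\infty]\setminus\{1\}$ for all small $r>0$. Then $\pi_{n}$ satisfies an LDP.
\end{proposition}

\begin{proof}
Let $J,J'$ be cluster points with normalized gap functions $I,I'$. It suffices to rule out jumps of~$m$: then $\psi\leq\psi'$ as in Proposition~\ref{pr:comparison}, and $J=J'$ follows by symmetry and~\eqref{eq:system}. Suppose that $m$ jumps at~$t$ and take $A,B$ from Lemma~\ref{le:record}. Local minimizers at height~$t$ are strict, being finite in number, so for small $r$ the closure of $A^{r}$ meets $\{V\leq t\}$ only in~$A$. If $x$ lies in that closure and $J(x,y)\leq t$, then $x\in A$ and $y$ is an $I$-partner of~$x$; that is, $y\in B$. As $J$ is good, its infimum over $\overline{A^{r}}\times(\Y\setminus B^{r})$ exceeds~$t$. Since $\mu_{n}(A^{r})\geq e^{-nt-o(n)}$, we deduce
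\[
  \nu_{n}(B^{r})\geq\pi_{n}(A^{r}\times B^{r})=(1-o(1))\,\mu_{n}(A^{r})
\]
along the subsequence defining~$J$. All $I'$-partners of points in $B$ lie in~$A$, so the same argument gives $\mu_{n}(A^{r})\geq(1-o(1))\nu_{n}(B^{r})$ along the subsequence defining~$J'$. The limit of the ratio would have to be one.
\end{proof}

\section{Tails for Quadratic Cost}\label{se:tails}

In this section $\X=\Y=\R^{d}$, the measures $\mu,\nu$ have tails $(p,V)$ and $(q,W)$, and $\eps\geq0$ is fixed. We use the cost $c(x,y)=-\br{x,y}$, which has the same cyclically invariant couplings as $|x-y|^{2}/2$. Such a coupling $\pi\in\Pi(\mu,\nu)$ exists, because the LDPs imply
\begin{equation}\label{eq:moments}
  \int e^{\delta|x|^{p}}\mu(dx)+\int e^{\delta|y|^{q}}\nu(dy)<\infty\quad\text{for some }\delta>0
\end{equation}
and hence~\eqref{eq:EOT} is finite. For $\eps=0$, let $\Psi_{0}$ be any convex function with $\spt\pi\subset\partial\Psi_{0}$. For $\eps>0$, the density of $\pi$ is $\exp([\br{x,y}-\Psi_{\eps}(x)-\Phi_{\eps}(y)]/\eps)$, and the marginal constraints allow us to choose versions such that, everywhere,
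\begin{equation}\label{eq:Schrodinger}
  e^{\Psi_{\eps}(x)/\eps}=\int e^{[\br{x,y}-\Phi_{\eps}(y)]/\eps}\,\nu(dy),\qquad
  e^{\Phi_{\eps}(y)/\eps}=\int e^{[\br{x,y}-\Psi_{\eps}(x)]/\eps}\,\mu(dx).
\end{equation}
All these functions are convex and finite almost surely. They are then finite everywhere, since $\mu$ and $\nu$ charge every open half-space. We normalize $\Psi_{\eps}(0)=0$.

Let $\gamma=1/p+1/q$ and let $\pi_{n}$ be the image of $\pi$ under the map $(x,y)\mapsto(n^{-1/p}x,n^{-1/q}y)$. Its marginals satisfy LDPs with rates $V,W$, and it is $(c,\eps_{n})$-cyclically invariant for $\eps_{n}=\eps n^{-\gamma}$. The three cases of Theorem~\ref{th:tails} thus correspond to
\[
  \kappa=0,\qquad \kappa=\eps,\qquad \kappa=\infty .
\]
The origin is the only critical point of $V$ and of~$W$, so Corollary~\ref{co:LDP} applies with $\psi_{\kappa}(0)=0$. By~\eqref{eq:system}, $\psi_{\kappa}$ is a finite convex function on $\R^{d}$ and every partner of $x$ belongs to $\partial\psi_{\kappa}(x)$. We first pass from the couplings to their potentials.

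\begin{lemma}\label{le:convPot}
If $\kappa<\infty$, then $\psi_{\kappa}$ is homogeneous of degree $1+p/q$ and $\Psi_{\eps}(x)=\psi_{\kappa}(x)+o(|x|^{1+p/q})$.
\end{lemma}

\begin{proof}
We show that $u_{n}(x):=n^{-\gamma}\Psi_{\eps}(n^{1/p}x)$ converges locally uniformly to~$\psi_{\kappa}$. Starting from an arbitrary subsequence, we may assume that $\pi_{n}$ satisfies an LDP with rate~$J$. Fix $x$ and choose $y$ with $J(x,y)=V(x)$, so that $y\in\partial\psi_{\kappa}(x)$. We claim that there are $x_{n}\to x$ and $\delta_{n}\to0$ with
\begin{equation}\label{eq:approxSub}
  u_{n}(z)\geq u_{n}(x_{n})+\br{y,z-x_{n}}-\delta_{n}|z-x_{n}|-n\eps_{n}\delta_{n},\qquad z\in\R^{d}.
\end{equation}
For $\eps=0$, this holds because $J(x,y)<\infty$ makes $(x,y)$ a limit of points in $\spt\pi_{n}\subset\partial u_{n}$. For $\eps>0$, the two LDPs give
\[
  \liminf_{n}\frac1n\log\frac{\pi_{n}(B_{r}(x,y))}{\mu_{n}(B_{r}(x))}\geq\inf_{|x'-x|\leq r}V(x')-V(x),
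\]
and the right-hand side tends to zero with~$r$. A diagonal argument yields $x_{n}\to x$ and $\delta_{n}\to0$ with $\pi_{n}(B_{\delta_{n}}(y)\,|\,x_{n})\geq e^{-n\delta_{n}}$, where the conditional law is the one defined by the density. Now~\eqref{eq:approxSub} follows from the identity
\[
  u_{n}(z)-u_{n}(x_{n})=\eps_{n}\log\int e^{\br{y',z-x_{n}}/\eps_{n}}\,\pi_{n}(dy'\,|\,x_{n}),
\]
which is a restatement of~\eqref{eq:Schrodinger}.

Taking $z=0$ in~\eqref{eq:approxSub} bounds $u_{n}(x_{n})$ from above. As $x$ is arbitrary, convexity shows that $u_{n}$ is locally bounded from above, uniformly in~$n$, and then also from below since $u_{n}(0)=0$. Let $u$ be a locally uniform limit along a further subsequence. By~\eqref{eq:approxSub}, $y\in\partial u(x)$. Thus $u$ and $\psi_{\kappa}$ have a common subgradient at every point, their gradients agree a.e., and $u=\psi_{\kappa}$.

If $\lambda>0$ and $\lambda n$ is an integer, then $u_{n}(\lambda^{1/p}x)=\lambda^{\gamma}u_{\lambda n}(x)$. Passing to the limit for rational $\lambda$ and using continuity shows that $\psi_{\kappa}$ is homogeneous of degree $p\gamma=1+p/q$. The expansion follows by choosing $n=\lceil|x|^{p}\rceil$.
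\end{proof}

To identify $\psi_{0}$, we shrink a competitor by a factor $\lambda<1$, a device familiar from uniqueness proofs for eikonal equations~\cite{Ishii}.

\begin{proof}[Proof of Theorem~\ref{th:tails}\,(a).]
At a point $x$ of differentiability, $\nabla\psi_{0}(x)$ must be the partner of~$x$, so $\psi_{0}$ satisfies~\eqref{eq:HJ}. Let $\psi$ be another convex solution and $\lambda\in(0,1)$. Taking limits of gradients, we find for every $x$ some $y\in\partial(\lambda\psi)(x)$ with $W(y)\leq\lambda^{q}V(x)$. Given $x_{0}$, let $y_{k}$ be chosen in this way for $x_{k}$ and let $x_{k+1}$ be an $I_{0}$-partner of~$y_{k}$. Then $V(x_{k+1})\leq\lambda^{q}V(x_{k})$, so $x_{k}\to0$. Moreover $y_{k}\in\partial\psi_{0}(x_{k+1})$, and hence
\[
  \lambda\psi(x_{k})-\lambda\psi(x_{k+1})\leq\br{y_{k},x_{k}-x_{k+1}}\leq\psi_{0}(x_{k})-\psi_{0}(x_{k+1}).
\]
Summing over $k$ and letting $\lambda\to1$ gives $\psi(x_{0})\leq\psi_{0}(x_{0})$. The expansion is Lemma~\ref{le:convPot}.
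\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tails}\,(b).]
Here $1+p/q=p>1$, and~\eqref{eq:Legendre} is the normalized system~\eqref{eq:system}. In view of Lemma~\ref{le:basic}, Corollary~\ref{co:LDP} and Lemma~\ref{le:convPot}, it only remains to show that $\alpha:=\psi_{\eps}-\psi_{0}\leq0$ has no zero outside the origin. A small multiple of $|x|^{p}$ satisfies~\eqref{eq:HJ}, so $\psi_{0}$ is positive outside the origin and $K:=\{\alpha=0,\ \psi_{0}=1\}$ is compact. By homogeneity, we need to show that $K$ is empty.

Otherwise, let $x$ minimize $V$ over~$K$. Lemma~\ref{le:descent} provides an $I_{\eps}$-partner $y$ of $x$ with $W(y)<V(x)$. Let $x'$ be an $I_{0}$-partner of~$y$. By~\eqref{eq:step}, $V(x')<V(x)$, $\alpha(x')=0$ and $I_{0}(x,y)=0$. Thus $y$ is a subgradient of $\psi_{0}$ at both $x$ and~$x'$, and Euler's identity gives
\[
  (p-1)\psi_{0}(x)=\psi_{0}^{*}(y)=(p-1)\psi_{0}(x').
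\]
It follows that $x'\in K$, contradicting the choice of~$x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tails}\,(c).]
Now $p,q>1$, and the conjugate exponents $p',q'$ satisfy $p'<q$. Both $\Psi_{\eps}$ and $\Phi_{\eps}$ have affine minorants. Inserting the first into~\eqref{eq:Schrodinger} and using~\eqref{eq:moments} with Young's inequality, we obtain $|\Phi_{\eps}(y)|\leq C(1+|y|^{p'})$. Hence $|\Phi_{\eps}|\leq\eta W+C_{\eta}$ for every $\eta>0$. Up to an error $C_{\eta}/n$, the quantity $\frac1n\Psi_{\eps}(n^{1/q'}x)$ therefore lies between the two numbers
\[
  \frac{\eps}{n}\log\int e^{n[\br{x,y}\mp\eta W(y)]/\eps}\,\nu_{n}(dy).
\]
For small $\eta$, \eqref{eq:moments} and Young's inequality bound the same integrals with doubled exponent by $e^{Cn}$. Varadhan's lemma \cite[Theorem~4.3.1]{DZ} then shows that the two numbers converge to $((\eps\pm\eta)W)^{*}(x)=(\eps\pm\eta)^{1-q'}W^{*}(x)$. Letting $\eta\to0$, we conclude that $\frac1n\Psi_{\eps}(n^{1/q'}x)\to(\eps W)^{*}(x)$. The convergence is locally uniform by convexity, and the limit is homogeneous of degree~$q'$, which gives the expansion.
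\end{proof}

Taking logarithms in the Monge--Amp\`ere equation and dropping the Jacobian would suggest equality in~\eqref{eq:HJ}. This is false in general.

\begin{example}[Strict Inequality]\label{ex:strict}
Let $d\geq2$ and $p=q=2$. Let $W(y)=|y|^{2}/2$ and let $V(x)=|x|^{2}/2$ outside a narrow circular cone. By~\eqref{eq:HJ} and Euler's identity, $0\leq\psi_{0}(x)\leq|x|^{2}/2$ outside the cone. Convexity then yields $|\nabla\psi_{0}(x)|\leq C|x|$ a.e.\ on $\R^{d}$, where $C$ does not depend on the values of $V$ inside the cone. If these are large enough somewhere, $W(\nabla\psi_{0})<V$ a.e.\ on a nonempty open set.
\end{example}

We close with an explicit formula for convex rates. It shows that regularization acts on the tails as a discretization of time: $\psi_{\kappa}$ minimizes a Riemann sum with step~$\kappa$ for the action $\int_{0}^{\infty}[W^{*}(-\dot x_{s})+V(x_{s})]\,ds$.

\begin{proposition}\label{pr:action}
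If $V,W$ are convex and $\kappa\in(0,\infty)$, then
\[
  \psi_{\kappa}(x)=\min_{(x_{k}):\,x_{0}=x}\;\kappa\sum_{k\geq0}\Big[W^{*}\Big(\frac{x_{k}-x_{k+1}}{\kappa}\Big)+V(x_{k+1})\Big].
\]
\end{proposition}

\begin{proof}
By~\eqref{eq:system}, $\psi_{\kappa}=(\phi_{\kappa}+\kappa W)^{*}$ and $\phi_{\kappa}^{*}=\psi_{\kappa}+\kappa V$. The conjugate of a sum of finite convex functions is the infimal convolution of the conjugates, with the infimum attained \cite[Theorem~16.4]{Rockafellar}. Thus
\[
  \psi_{\kappa}(x)=\min_{x'}\Big[\kappa W^{*}\Big(\frac{x-x'}{\kappa}\Big)+\kappa V(x')+\psi_{\kappa}(x')\Big].
\]
The functions $W^{*}$ and $V$ are nonnegative, and so is $\psi_{\kappa}$ because the origin is its own partner. Any sequence with a finite sum tends to the origin, so iterating the last display gives ``$\leq$.'' Choosing a minimizer at each step produces a sequence whose sum is at most $\psi_{\kappa}(x)$.
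\end{proof}

\end{document}
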